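# A Factorization Norm Sets the Price of Removing Interaction from Strongly Convex One-Bit Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to one logarithmic factor and a constant rescaling of the accuracy $\epsilon$, the cost of nonadaptive one-bit location estimation under a $k$-th moment bound. The location minimizes an arbitrary strongly convex loss with linearly bounded gradient and Hessian. The sample space is $\mathbb R^d$ or any Hadamard manifold of bounded curvature and finite Nagata dimension. The space, loss, scale, and $k>1$ are fixed, and the search radius is at least of order $\epsilon^{-1/(k-1)}$. Adaptive protocols always refine at the scalar rate. The nonadaptive cost is governed by a factorization norm of the score, and decoder-side selection from a fixed dictionary attains it.

Three consequences have no analogue for the scalar mean. For smooth losses on $\mathbb R^d$ with $d\ge3$, interaction improves the worst-case exponent exactly when $d/(d-1)<k<d$. For Fréchet means in hyperbolic spaces, interaction is unnecessary exactly when $k>3$, and we find the sharp rate for every $k$. For positive definite matrices of size at least three, nonadaptive refinement costs $\exp(\Theta(\epsilon^{-1/(k-1)}))$ samples.

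## 1 Introduction

A center receives one bit about each of $n$ independent samples and must locate their distribution. For which location parameters can all the questions be written down in advance at no extra cost?

The real mean is one such parameter. Lau and Scarlett (2026b) found its adaptive rate under a finite moment and asked whether interaction is needed (Lau and Scarlett, 2026a). Dewasurendra (2026), Miao (2026), Hu and Zhong (2026), and Lau and Scarlett (2026c) showed that it is not. Their decoders localize the mean and then choose which of the stored bits to use. Dewasurendra (2026) closes by asking when such selection can replace interaction in multivariate and structured problems.

We answer this question for strongly convex location problems in fixed dimension. The obstacle is that the decoder needs the score $\psi(z,x)$ of a sample $x$ at a point $z$ that the agent does not know. For the mean, $\psi(z,x)=x-z$ splits into a sample term and a decoder term. A general score can only be split as an inner product of a decoder vector and a sample vector. Let $\Gamma(T)$ be the least product of their lengths on balls of radius $T$. Up to an approximation specified below, samples at distance $T$ from the target cost

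$$\frac{1}{\epsilon^2}\cdot\frac{\Gamma(T)^2}{T^k}$$

queries. A fixed dictionary pays the sum of these costs over dyadic $T$. Every nonadaptive protocol pays at least the largest one.

The paper makes three contributions.

1. A protocol and a converse that agree up to one logarithm for every loss in our model. They identify a critical moment order above which interaction is unnecessary.

2. The worst-case nonadaptive exponent $\max\{2,\,k/(k-1),\,1+d/k\}$ for smooth translation-invariant losses on $\mathbb R^d$, $d\ge3$.

3. A classification for Fréchet means on all simply connected symmetric spaces of nonpositive curvature. The critical moment is $2$, $3$, or $\infty$.

**Relation to the modulo dictionary.** The three shifted lattices of Dewasurendra (2026) ensure that each short interval lies inside one cell of some lattice. Finite Nagata dimension is the general form of that property. We keep that paper's selection of padded cells and its use of one moment to pay for all scales. We replace its remainder identity, which relies on the linearity of the mean, by a factorization inside each cell.

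## 2 Model and Main Results

Let $M$ be a complete simply connected Riemannian manifold of dimension $d$ with sectional curvature in $[-b^2,0]$, where $b\ge1$. Write $\rho$ for its distance and $B(x,T)$ for closed balls. We assume that $M$ has finite Nagata dimension, which we use only through Lemma 5. This holds for $\mathbb R^d$, for homogeneous $M$, and under pinched negative curvature (Lang and Schlichenmaier, 2005).

Each $x\in M$ has a $C^2$ loss $f_x:M\to\mathbb R$. The score $\psi(z,x)=-\nabla f_x(z)$ is jointly continuous, and

$$|\psi(z,x)|\le b\,\rho(z,x),\qquad I\preceq\nabla^2f_x(z)\preceq b\,(1+\rho(z,x))\,I. \tag{1}$$

For a distribution $D$ with a finite first moment, the target $\mu(D)$ is the unique zero of $G_D(z)=\mathbb E_D\psi(z,X)$. By Hessian comparison, $f_x=\rho(\cdot,x)^2/2$ satisfies (1). Its score is $\log_zx$, and its target is the Fréchet mean.

For $k>1$, $\lambda\ge2$, and a known point $o$, let

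$$\mathcal D(k,\lambda)=\{D:\ \rho(o,\mu(D))\le\lambda,\ \ \mathbb E_D\,\rho(X,\mu(D))^k\le1\}.$$

A protocol sees independent $X_t\sim D$ through bits $\mathbf 1\{X_t\in A_t\}$, where the sets $A_t$ are Borel. Public randomness is allowed. The protocol is *nonadaptive* if no $A_t$ depends on a response. It is *accurate* if $\mathbb P\{\rho(\widehat\mu,\mu(D))>\epsilon\}\le\delta$ throughout $\mathcal D(k,\lambda)$. Let $n_{\rm ad}$ and $n_{\rm na}$ be the least sample sizes of accurate adaptive and nonadaptive protocols, in the worst case over $o$.

Throughout, $\delta\le1/8$ and $\epsilon$ is below a small constant. Constants, including those in $\asymp$, depend only on $M$, the loss, and $k$. Put $\tau=\epsilon^{-1/(k-1)}$ and

$$\mathfrak r_k=\log(1/\delta)\cdot\begin{cases}\epsilon^{-2},&k>2,\\ \epsilon^{-2}\log(1/\epsilon),&k=2,\\ \epsilon^{-k/(k-1)},&1<k<2.\end{cases}$$

The factorization norm of a kernel $H$ is

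$$\gamma(H)=\inf\Big\{\sup_p\|u(p)\|\,\sup_x\|v(x)\|:\ H(p,x)=\langle u(p),v(x)\rangle\Big\},$$

where $u$ and $v$ are Borel maps into $\ell^2$. It dominates the supremum norm. Direct sums show that it is subadditive, and tensor products show that it is submultiplicative under pointwise products.

The *score kernel* is $K(z,e;x)=\langle\psi(z,x),e\rangle$. Its rows are pairs $(z,e)$ with $e$ a unit tangent vector at $z$. For a ball $B$, consider the infimum of $\gamma(K')$ over kernels with $|K'-K|\le\eta$ for $z,x\in B$. Let $\Gamma(T,\eta)$ be the supremum of this quantity over balls of radius $T$, and set

$$\Phi(T,\epsilon)=\frac{\Gamma(T,\epsilon T^k)^2}{T^k}.$$

**Theorem 1** (Price of removing interaction)**.** *Under the assumptions above, $n_{\rm ad}\asymp\ell(\lambda)+\mathfrak r_k$ and*

$$c\Big\{\ell(\lambda)+\frac{\log(1/\delta)}{\epsilon^2}\sup_{1\le T\le\lambda-1}\Phi(T,C\epsilon)\Big\}\le n_{\rm na}\le C\Big\{\ell(\lambda)+\frac{\log(1/\delta)}{\epsilon^2}\sum_{i\ge0}\Phi(2^i,c\epsilon)\Big\}.$$

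*Here $\ell(\lambda)$ is the logarithm of the largest size of a $1$-separated subset of a ball of radius $\lambda$.*

We have $\Gamma(T,\eta)=0$ for $\eta\ge2bT$, so only the $O(\log(1/\epsilon))$ scales with $2^i\le C\tau$ contribute. When $\lambda$ exceeds a large multiple of $\tau$, the two bounds therefore differ by one logarithm and a constant rescaling of $\epsilon$.

**Corollary 2** (Critical moment)**.** *Let $\Gamma(T)=\sup_{\eta>0}\Gamma(T,\eta)$ and*

$$k_*=2\limsup_{T\to\infty}\frac{\log\Gamma(T)}{\log T}\in[2,\infty].$$

*If $k>k_*$, then $n_{\rm na}\asymp n_{\rm ad}$. If $2<k<k_*$, then $n_{\rm na}/n_{\rm ad}$ is unbounded over $(\lambda,\epsilon)$.*

Call a loss on $\mathbb R^d$ *smooth* if $f_x(z)=\varphi(x-z)$, where $\varphi\in C^{d+1}$, $\nabla\varphi(0)=0$, $\nabla^2\varphi\succeq I$, and all partial derivatives of orders $2,\dots,d+1$ are bounded by $3$.

**Theorem 3** (Smooth Euclidean losses)**.** *Let $d\ge3$ and $\lambda\ge\tau$. If $k\notin\{d/(d-1),d\}$, every smooth loss satisfies*

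$$n_{\rm na}\le C\{\log\lambda+\mathfrak r_k+\epsilon^{-1-d/k}\log(1/\delta)\}. \tag{2}$$

*At the two excluded values, (2) holds with an extra factor $\log(1/\epsilon)$. One fixed smooth loss satisfies the reverse of (2), with a smaller constant, for every $k>1$.*

A simply connected symmetric space of nonpositive curvature is a product of a Euclidean space and irreducible curved factors. The factors of rank one are the real, complex, quaternionic, and octonionic hyperbolic spaces.

**Theorem 4** (Fréchet means)**.** *Let $M$ be such a space, let $f_x=\rho(\cdot,x)^2/2$, and let $\lambda\ge\tau$.*

*(a) If $M$ is Euclidean, then $n_{\rm na}\asymp n_{\rm ad}\asymp\log\lambda+\mathfrak r_k$. Otherwise $n_{\rm ad}\asymp\lambda+\mathfrak r_k$.*

*(b) If $M$ has curved factors and all of them have rank one, then*

$$n_{\rm na}\asymp\lambda+\log(1/\delta)\cdot\begin{cases}\epsilon^{-2},&k>3,\\ \epsilon^{-2}\log(1/\epsilon),&k=3,\\ \epsilon^{-(k+1)/(k-1)},&1<k<3.\end{cases}$$

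*(c) If some irreducible curved factor has rank at least two, then*

$$c\{\lambda+e^{c\tau}\log(1/\delta)\}\le n_{\rm na}\le C\{\lambda+e^{C\tau}\log(1/\delta)\}.$$

For example, take positive definite $q\times q$ matrices with the affine-invariant metric, $k=2$, $\lambda=1/\epsilon$, and constant $\delta$. The adaptive cost is of order $\epsilon^{-2}\log(1/\epsilon)$ for every fixed $q$. The nonadaptive cost is the same for $q=1$, of order $\epsilon^{-3}$ for $q=2$, and $e^{\Theta(1/\epsilon)}$ for $q\ge3$.

## 3 Related Work and the Missing Converse

**Finite-moment one-bit estimation.** The scalar results cited above give Theorem 4(a) coordinate by coordinate. Our localizer and our adaptive bounds extend arguments of Lau and Scarlett (2026b). Lau and Scarlett (2026c) isolate cells by random signs and discard responses whose query reaches the center. The gate in Section 4 uses the same two devices.

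Table 1: Nonadaptive refinement cost for a fixed space and $\lambda\ge\tau$. The second row is a worst case over losses and has a logarithmic gap at $k\in\{d/(d-1),d\}$.

| Target | Source | Cost | Gain from interaction |
|---|---|---|---|
| Real mean | prior work | $\mathfrak r_k$ | none |
| Smooth loss on $\mathbb R^d$, $d\ge3$ | Theorem 3 | $\mathfrak r_k+\epsilon^{-1-d/k}\log(1/\delta)$ | polynomial iff $\frac d{d-1}<k<d$ |
| Mean, rank-one factors | Theorem 4(b) | $\epsilon^{-2}\log(1/\delta)\sum_{m\le\tau}m^{2-k}$ | unbounded iff $k\le3$ |
| Mean, a higher-rank factor | Theorem 4(c) | $e^{\Theta(\tau)}\log(1/\delta)$ | exponential for all $k$ |

**Other separations.** Interaction helps in sparse estimation (Acharya et al., 2022) and gives exponential savings in convex learning (Dagan and Feldman, 2020). Those separations use a growing dimension. Ours hold in a fixed space, and the source of hardness is the tail. Chang et al. (2026) study locally private Riemannian estimation and treat Fréchet means of bounded data.

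**Factorization norms.** Edmonds et al. (2020) characterize noninteractive locally private answers to linear queries by an approximate factorization norm. Theirs is the closest antecedent of Theorem 1. Gaussian sign rounding is standard (Alon and Naor, 2006), and our convexity step follows the usual proof of Pietsch's factorization theorem. The contrast between rank one and higher rank for these norms comes from harmonic analysis (Cowling and Haagerup, 1989; Lafforgue, 2008; Lafforgue and de la Salle, 2011; Haagerup and de Laat, 2013). Theorem 4(c) borrows the circle-averaging estimate and the configurations of the last three papers.

**Why a converse was missing.** Our target is nonlinear, and its moment constraint moves with it. A bit can also be very informative about a rare event, which a private message cannot. The scalar protocols depend on this effect, so privacy lower bounds do not transfer. We control it by placing an arbitrary background measure in the tail and then optimizing over that measure.

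## 4 A Prequeried Factorization Dictionary

This section proves the nonadaptive upper bound of Theorem 1. Let $r=\rho(z,\mu)$. Integrating (1) along the geodesic from $\mu$ to $z$ gives

$$\langle G_D(z),\log_z\mu\rangle\ge r^2,\qquad |G_D(z)|\le b(2+r)r. \tag{3}$$

The second inequality uses $\mathbb E\rho(X,\mu)\le1$.

**Lemma 5** (Padded partitions)**.** *There are an integer $N$ and a power of two $\Lambda\ge2$ with the following property. For each $T>0$, there are $N$ countable Borel partitions of $M$ into cells of diameter at most $\Lambda T$ such that every ball of radius $T$ lies in a cell of one of them.*

*Proof.* By Lang and Schlichenmaier (2005, Proposition 2.5), there are $N$ and $C$ such that, for every $s$, $M$ is covered by $N$ families of sets of diameter at most $Cs$, with distinct members of a family at distance at least $s$. Take $s=3T$ and replace each set by its closed $T$-neighborhood. Each family stays disjoint. Complete it to a partition with small Borel sets. $\square$

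**Lemma 6** (Localization)**.** *Let $R=11\Lambda+10$. With probability at least $1-\delta/2$, $O(\ell(\lambda)+\log(1/\delta))$ nonadaptive bits give a point $z_0$ with $\rho(z_0,\mu)\le R$.*

*Proof.* Take the partitions for $T=11$ and a maximal $1$-separated subset of $B(o,\lambda)$. Assign to each of its points $w$ a cell $P_w\supset B(w,11)$. For each partition, query the union of the cells $P$ with $\xi_P=1$, where the $\xi_P$ are fresh fair bits. The response $Y$ satisfies $\mathbb E(2\xi_P-1)(2Y-1)=D(P)$. By Hoeffding's inequality, the stated budget estimates all $D(P_w)$ to within $1/4$.

Some $P_w$ contains $B(\mu,10)$, which has mass at least $0.9$. The cell with the largest estimate thus has mass at least $0.4$ and meets $B(\mu,10)$. Return its point $w$. $\square$

**Selected cells.** Let $T_0\ge2R$ be a power of two and $T_i=\Lambda^iT_0$. At level $i$, the decoder selects a cell $P_i\supset B(z_0,T_i)$ from the partitions for radius $T_i$. These cells are nested, because $P_i\subset B(z_0,T_{i+1})$. On localization success, $B(\mu,R)\subset P_0$.

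Put $P_{-1}=\emptyset$ and $p_i=\mathbb P\{X\notin P_{i-1}\}$. For $i\ge1$, the event $X\notin P_{i-1}$ implies $\rho(X,\mu)>T_{i-1}/2$. Summing a geometric series inside the expectation gives

$$\sum_{i\ge0}T_i^kp_i\le T_0^k+2(2\Lambda)^k. \tag{4}$$

**Gated queries.** Fix a small constant $c_0$. Let $\eta_i=c_0\epsilon T_{i+1}^k$ and $\gamma_i=1+\Gamma(T_{i+1},\eta_i)$. On every level-$i$ cell $P$, fix a kernel $K_P=\langle u_P,v_P\rangle$ within $\eta_i$ of $K$, with $\|u_P\|\le\gamma_i$ and $\|v_P\|=1$. One extra coordinate makes the last norm exactly one.

For each level-$i$ partition and each level-$(i-1)$ partition, write $P(x)$ and $P'(x)$ for the two cells of $x$. At level zero, let $P'(x)=M$. Draw independent standard Gaussian sequences $g_P$ and fair bits $\xi_{P'}$, including a bit $\xi_\emptyset$. The query is

$$Y=\xi_{P'(X)}\,\mathbf 1\{\langle g_{P(X)},v_{P(X)}(X)\rangle>0\}.$$

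The Gaussian series converges almost surely for each $X$, and we set $Y=0$ where it diverges. All pairs of partitions are queried in advance. The decoder reads only the pair containing $P_i$ and $P_{i-1}$. For any row $(z,e)$ with $z\in P_0$, it forms

$$W_i=4\sqrt{2\pi}\,(1-\xi_{P_{i-1}})\,\langle g_{P_i},u_{P_i}(z,e)\rangle\,Y.$$

**Lemma 7** (Tail-sensitive decoding)**.** *For every $x$,*

$$\mathbb E[W_i\mid X=x]=K_{P_i}(z,e;x)\,\mathbf 1\{x\in P_i\setminus P_{i-1}\},\qquad \mathbb E[W_i^2\mid X=x]\le32\pi\gamma_i^2\,\mathbf 1\{x\notin P_{i-1}\}.$$

*Proof.* For $x\in P_{i-1}$, the product $(1-\xi_{P_{i-1}})\xi_{P'(x)}$ is zero. For other $x$, its mean is $1/4$. If $x\notin P_i$, then $g_{P_i}$ is independent of $Y$, and $W_i$ has mean zero. If $x\in P_i$, use $\mathbb E[\langle g,u\rangle\mathbf 1\{\langle g,v\rangle>0\}]=\langle u,v\rangle/\sqrt{2\pi}$ for unit $v$. The second bound follows from $\mathbb E\langle g,u\rangle^2=\|u\|^2$. $\square$

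**Bias and variance.** Let $L$ be the first level with $T_L^{1-k}\le c_0\epsilon$, so that $T_L\asymp\tau$. For an accuracy $\alpha\ge\epsilon$, average

$$n_i=\lceil C_0\alpha^{-2}\gamma_i^2T_i^{-k}\rceil$$

independent copies of $W_i$ and sum over $0\le i\le L$. Suppose $\rho(z,\mu)\le R$. By (4), this estimate of $\langle G_D(z),e\rangle$ has bias at most

$$\sum_i\eta_ip_i+2b\,\mathbb E\big[\rho(X,\mu)\mathbf 1\{\rho(X,\mu)>T_L/2\}\big]\le Cc_0\epsilon.$$

Its variance is at most $32\pi\sum_i\gamma_i^2p_i/n_i\le C\alpha^2/C_0$.

For small $c_0$ and large $C_0$, the error is at most $\alpha/(4\sqrt d)$ with probability at least $3/4$. Take a median of $O(\log(d/\delta'))$ repetitions for each vector of an orthonormal basis. The result satisfies $|\widehat G-G_D(z)|\le\alpha/4$ with probability at least $1-\delta'$.

**Descent at the decoder.** Put $\beta=b(R+2)$ and $\theta=1/(8\beta^3R)$. Suppose $r=\rho(z,\mu)\le\alpha\le R$ and $|\widehat G-G_D(z)|\le\alpha/4$. Then $|\widehat G|\le2\beta\alpha$, so the step to $z'=\exp_z(\theta\widehat G)$ stays in $B(\mu,R+1)$. The Hessian of $\rho(\cdot,\mu)^2/2$ is at most $\beta$ there. By (3),

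$$\rho(z',\mu)^2\le(1-2\theta)r^2+\theta\alpha^2/2+4\beta^3\theta^2\alpha^2\le(1-\theta)\alpha^2.$$

Let $\alpha_j=R(1-\theta)^{j/2}$, and let $J$ be the first index with $\alpha_J\le\epsilon$. Start at $z_0$. Step $j<J$ reads a separate prequeried block with accuracy $\alpha_j$ and failure probability $2^{j-J-1}\delta$. This block is independent of the current iterate and of the selected cells. By induction, the last iterate is within $\epsilon$ of $\mu$ with probability at least $1-\delta$.

The refinement blocks contain at most

$$C\sum_{j<J}\big(J-j+\log(1/\delta)\big)\Big(L+1+\alpha_j^{-2}\sum_{i\le L}\gamma_i^2T_i^{-k}\Big)\le\frac{C\log(1/\delta)}{\epsilon^2}\sum_{i\le L}\gamma_i^2T_i^{-k} \tag{5}$$

queries, since $J$ and $L$ are $O(\log(1/\epsilon))$. Applying (3) to point masses gives $\Gamma(T,\eta)\ge T-\eta$, so $\Phi(1,c_0\epsilon)\ge1/4$. The last sum in (5) is therefore at most $C\sum_i\Phi(2^i,c_0\epsilon)$. This proves the upper bound.

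## 5 Why Every Protocol Contains a Factorization

For probability measures $\nu_0,\nu_1$, write

$$\chi_A(\nu_1,\nu_0)=\big(\nu_1(A)-\nu_0(A)\big)^2\Big(\frac1{\nu_0(A)}+\frac1{\nu_0(A^c)}\Big),$$

with value zero if $\nu_1(A)=\nu_0(A)$. This is the chi-square divergence of the bit $\mathbf 1_A$. Put $H_\delta=\log(1/(4\delta))\ge\frac13\log(1/\delta)$.

**Lemma 8** (Testing)**.** *Let $\rho(o,z)\le\lambda-1$. Suppose $D_0$ and $D_1$ satisfy $\mathbb E\rho(X,z)^k\le(4b)^{-k}$ and $|G_{D_1}(z)-G_{D_0}(z)|\ge14b\epsilon$. Every accurate protocol has $n\sup_A\chi_A(D_1,D_0)\ge H_\delta$. Every accurate nonadaptive protocol has*

$$\sum_t\mathbb E\,\chi_{A_t}(D_1,D_0)\ge H_\delta,\qquad\sum_t\mathbb E\,|D_1(A_t)-D_0(A_t)|\ge H_\delta.$$

*Proof.* Both $G_{D_i}(z)$ have norm at most $1/4$. By (3) for point masses, $\langle\psi(z,\exp_z(e/4)),e\rangle\ge1/4$ for every unit $e$. The convex hull of $\psi(z,B(z,1/4))$ thus contains the centered ball of radius $1/4$. Choose $D'$ on $B(z,1/4)$ with $G_{D'}(z)=-G_{D_0}(z)$, and put $\bar D_i=(D_i+D')/2$.

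Then $\mu(\bar D_0)=z$ and $7b\epsilon\le|G_{\bar D_1}(z)|\le1/4$. The first part of (3) puts $\mu(\bar D_1)$ within $1/4$ of $z$, so both mixtures belong to $\mathcal D(k,\lambda)$. The second part puts it at distance at least $7\epsilon/3$. An accurate protocol therefore distinguishes the mixtures with both errors at most $\delta$.

By the Bretagnolle–Huber inequality, the transcripts have Kullback–Leibler divergence at least $H_\delta$. By convexity, a query $A$ contributes at most $\chi_A(D_1,D_0)$. The chain rule gives the first two claims.

For the last claim, fix the public randomness. The $t$-th bits have total variation distance $s_t=|D_1(A_t)-D_0(A_t)|/2\le1/2$. The transcripts can be coupled to agree with probability $\prod_t(1-s_t)\ge e^{-2\sum_ts_t}$. Jensen's inequality gives $2\delta\ge e^{-2\sum_t\mathbb Es_t}$. $\square$

We mostly take $D_i=(1-p)\delta_z+p\nu_i$, where $\delta_z$ is a point mass. Suppose that $\nu_0,\nu_1$ are supported in $B(z,T)$, that $p=(4bT)^{-k}$, and that

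$$\Big|\int\psi(z,x)\,d(\nu_1-\nu_0)(x)\Big|\ge14b\epsilon/p. \tag{6}$$

Then every accurate nonadaptive protocol satisfies

$$p\sum_t\mathbb E\,\chi_{A_t}(\nu_1,\nu_0)\ge H_\delta,\qquad\sum_t\mathbb E\,|\nu_1(A_t)-\nu_0(A_t)|\ge H_\delta. \tag{7}$$

**Features from queries.** Fix a ball $B$ of radius $T\in[1,\lambda-1]$, take $o$ to be its center, and fix an accurate nonadaptive protocol. Put

$$p=(8bT)^{-k},\qquad\eta=14b\epsilon/p,\qquad\kappa=\eta\sqrt{2p/H_\delta}.$$

By compactness, the rows and columns of $K$ on $B$ split into finitely many Borel classes such that $K$ varies by at most $\eta$ on each product of classes. Let $S$ contain one point from each column class.

For a signed measure $\sigma$ on $S$, write $\sigma(v)=\sum_x\sigma(x)v(x)$. Call a Hilbert-valued map $v$ on $S$ *admissible* if

$$\sigma(K(z,e;\cdot))\le\eta\|\sigma\|_1+\kappa\|\sigma(v)\| \tag{8}$$

for every row with $z\in B$ and every $\sigma$ of total mass zero.

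**Lemma 9** (Average factorization)**.** *For every probability measure $\pi$ with full support on $S$, some admissible $v$ has $\sum_x\pi(x)\|v(x)\|^2\le n$.*

*Proof.* Let $v(x)$ have the $n$ coordinates

$$\frac{\mathbf 1_{A_t}(x)-\pi(A_t)}{\sqrt{\pi(A_t)\pi(A_t^c)}},$$

taken as zero when the denominator vanishes. View $v(x)$ as an $\mathbb R^n$-valued square-integrable function of the public randomness. The norm bound is immediate.

To prove (8), normalize $\|\sigma\|_1=1$ and suppose that $a=\sigma(K(z,e;\cdot))>\eta$. Let $\sigma'=(\eta/a)\sigma$. Its positive and negative parts have a common mass $m\le1/2$. Set

$$\nu_0=\sigma'_-+(1-m)\pi,\qquad\nu_1=\sigma'_++(1-m)\pi.$$

These measures lie on $B(z,2T)$ and satisfy (6). Since $\nu_0\ge\pi/2$, (7) gives $2p\|\sigma'(v)\|^2\ge H_\delta$. Equivalently, $a\le\kappa\|\sigma(v)\|$. $\square$

**Removing the background measure.** If $v$ and $v'$ are admissible, so is $\sqrt s\,v\oplus\sqrt{1-s}\,v'$ for $s\in[0,1]$. The vectors $(\|v(x)\|^2)_{x\in S}$ of admissible maps thus form a convex set.

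Suppose none of them has all coordinates below $3n$. Separation then gives a probability measure under which each has average at least $3n$. Mixing this measure equally with the uniform measure contradicts Lemma 9. Hence some admissible $v$ has $\|v(x)\|^2<3n$ on all of $S$.

**Recovering the score.** The functional on the left of (8) is dominated by a sum of two seminorms. By Hahn–Banach, it is a sum of two functionals dominated by them separately. For each row we obtain a scalar $a(z,e)$ and a vector $u(z,e)$ of norm at most $\kappa$ with

$$|K(z,e;x)-a(z,e)-\langle u(z,e),v(x)\rangle|\le\eta\qquad(x\in S).$$

Use one row from each row class, and extend $a,u,v$ to be constant on classes. The same inequality then holds on $B$ with error $2\eta$.

Since $K(z,e;z)=0$, the kernel $\langle u(z,e),v(x)-v(z)\rangle$ is within $4\eta$ of $K$. Its factorization norm is at most $2\kappa\sqrt{3n}$. Taking the supremum over $B$ gives

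$$\Gamma(T,C\epsilon T^k)^2\le C\epsilon^2T^k\,n_{\rm na}/\log(1/\delta).$$

Finally, consider point masses on a largest $1$-separated subset of a ball of radius $\lambda$. Given its randomness, a protocol has at most $2^n$ outputs, so $2^n\ge(1-\delta)e^{\ell(\lambda)}$. This proves $n_{\rm ad}\ge c\,\ell(\lambda)$ and completes the nonadaptive lower bound. Appendix A finishes the adaptive part of Theorem 1.

## 6 Discussion

For these losses and a large search radius, decoder-side selection is nearly the best nonadaptive method. When it loses a power of $1/\epsilon$ against interaction, every fixed query list does so as well.

The mean is special because its score factors at cost $T$, which is also its size. A smooth Euclidean score can cost $T^{d/2}$. In hyperbolic space the cost is at most of order $T^{3/2}$, and the lower bound shows where the extra factor comes from. An agent does not know at which of $T$ depths its geodesic passes the mean, and one bit cannot report the direction taken at every depth.

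It remains open whether the sum in Theorem 1 is always necessary. It is for the real mean at $k=2$ and for hyperbolic means at $k=3$. The two endpoints in Theorem 3 are natural test cases.

---

The appendices contain the remaining proofs.

## A The Adaptive Rate and the Critical Moment

**Upper bound.** Run Section 4, but announce the current row $(z,e)$ and the selected cells before each block. A single row has factorization norm equal to its supremum, so we may take $\gamma_i\le CT_i$. The other cells receive arbitrary unit features. Since $T_L\asymp\tau$, (5) becomes $O(\mathfrak r_k)$.

**Lower bound.** Apply Lemma 8 at $z=o$. For a unit vector $e$, the point $x_T=\exp_o(Te)$ has $\langle\psi(o,x_T),e\rangle\ge T$. All mass not assigned below stays at $o$.

For $k\ne2$, let $D_0$ give $x_T$ mass $cT^{-k}$, and let $D_1$ give it an extra $14b\epsilon/T$. Take $T=1$ for $k>2$, and let $T$ be a small multiple of $\tau$ for $k<2$. The extra mass is then at most $cT^{-k}$, so Lemma 8 applies. Every query has $\chi_A\le C\epsilon^2T^{k-2}$, which gives $n\ge c\,\mathfrak r_k$.

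For $k=2$, put $m=\lfloor\frac12\log_2(1/\epsilon)\rfloor$. For $0\le i<m$, let $D_0$ give $x_{2^i}$ mass $c4^{-i}/m$, and let $D_1$ give it an extra $14b\epsilon2^{-i}/m$. After complementing, a query omits $o$. If $j$ is the first index whose point it contains, then

$$\chi_A\le C\,\frac{(\epsilon2^{-j}/m)^2}{4^{-j}/m}=\frac{C\epsilon^2}{m}.$$

Again $n\ge c\,\mathfrak r_k$. This completes the proof of Theorem 1. $\square$

**Proof of Corollary 2.** The function $\Gamma(T)$ is nondecreasing and at least $T$, so $k_*\ge2$. If $k>k_*$, the series $\sum_i\Gamma(2^i)^22^{-ik}$ converges, and Theorem 1 gives $n_{\rm na}\asymp n_{\rm ad}$.

If $2<k<k_*$, fix $T$ and $\lambda=T+1$. Theorem 1 gives

$$\liminf_{\epsilon\to0}n_{\rm na}/n_{\rm ad}\ge c\,\Gamma(T)^2T^{-k},$$

which is unbounded in $T$. $\square$

## B Smooth Euclidean Losses

**Lemma 10** (Smooth features)**.** *Let $E\subset U\subset\mathbb R^d$, with $E$ compact and $U$ bounded and open. There is a bounded continuous $v:E\to\ell^2$ such that every $f\in C^d(U)$ with bounded derivatives equals $\langle u_f,v(\cdot)\rangle$ on $E$. Here $u_f$ is linear in $f$ and $\|u_f\|\le C\|f\|_{C^d(U)}$.*

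*Proof.* Let $u_f$ be $f$ times a fixed cutoff that equals one on $E$, viewed in the Sobolev space $H^d(\mathbb R^d)$. Since $d>d/2$, point evaluations on this space are bounded and depend continuously on the point. Let $v(y)$ represent evaluation at $y$. $\square$

**Upper bound in Theorem 3.** Smooth losses satisfy (1) with $b=3d$, and $\ell(\lambda)\asymp\log\lambda$. Write $K(z,e;x)=g(x-z)$ with $g=\langle\nabla\varphi,e\rangle$. Let $g_s$ be a mollification of $g$ at scale $s$. For dyadic $T$,

$$g=(g-g_1)+\sum_{s=1,2,4,\dots,T/2}(g_s-g_{2s})+g_T.$$

Assign these pieces the scales $1$, $s$, and $T$. On $|y|\le CT$, the derivatives of order $j$ of a piece of scale $s$ are $O(s^{1-j})$, for $0\le j\le d$.

Split the range of $x$ into $O((T/s)^d)$ cubes of side $s$. Apply Lemma 10 to each rescaled cube, in a separate copy of $\ell^2$. The sample vector occupies one copy. The decoder vector has norm $O(s)$ in each copy. The piece therefore has factorization norm $O(s(T/s)^{d/2})$.

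Replacing $g$ by $g_s$ drops the finer pieces and changes $g$ by $O(s)$. For $d\ge3$ the norms decrease geometrically in $s$, so

$$\Gamma(T,\eta)\le CT^{d/2}\max\{1,\eta\}^{1-d/2}.$$

It follows that

$$\Phi(T,c\epsilon)\le C\begin{cases}T^{d-k},&T\le\epsilon^{-1/k},\\ \epsilon^{2-d}\,T^{d-k(d-1)},&\epsilon^{-1/k}<T\le C\tau.\end{cases}$$

The dyadic sum is $O(1)$ for $k>d$. It is $O(\epsilon^{1-d/k})$ for $d/(d-1)<k<d$ and $O(\tau^{2-k})$ for $k<d/(d-1)$. Each endpoint adds one logarithm. Theorem 1 gives (2).

**Lower bound in Theorem 3.** There are signs $r_0,r_1,\dots$ with $|\sum_{j<N}r_je^{ij\omega}|\le5\sqrt N$ for all $N$ and $\omega$ (Rudin, 1959). For $w\in\mathbb Z^d$, put $\xi_w=\prod_jr_{|w_j|}$. Choose a smooth $\zeta$ supported in $B(0,1/4)$ with $\partial_1\zeta(0)=1$, and define

$$\varphi(y)=|y|^2+a\sum_{w\in\mathbb Z^d}\xi_w\,\zeta(y-w-e_1/2).$$

For a small constant $a>0$, this is a smooth loss.

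Take $z,w\in\{0,\dots,N-1\}^d$ and $x=w+e_1/2$, with $N\asymp T$ chosen so that all these points lie in a ball of radius $T$. Then

$$K(z,e_1;x)=2(x_1-z_1)+aH_{zw},\qquad H_{zw}=\xi_{w-z}.$$

The sign matrix $H$ is a $d$-fold tensor power of a Toeplitz matrix of operator norm at most $11\sqrt N$. If $H'$ is entrywise within $1/2$ of $H$, Cauchy–Schwarz gives

$$N^{2d}/2\le\sum_{z,w}H_{zw}H'_{zw}\le\|H\|_{\rm op}\,N^d\,\gamma(H').$$

The linear term has factorization norm $O(T)$. Hence $\Gamma(T,a/2)\ge cT^{d/2}$ for large $T$.

Let $T$ be a small multiple of $\epsilon^{-1/k}$. Theorem 1 gives $n_{\rm na}\ge c\,\epsilon^{-1-d/k}\log(1/\delta)$. The other terms follow from $n_{\rm na}\ge n_{\rm ad}$. $\square$

## C Rank One

In Euclidean space, $K=\langle x-o,e\rangle-\langle z-o,e\rangle$ gives $\Gamma(T,0)\le2T$. Every other space in Theorem 4 contains a totally geodesic plane of constant negative curvature. With volume comparison, this gives $\ell(\lambda)\asymp\lambda$. Part (a) now follows from Theorem 1.

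The score kernel of a product is a sum of kernels from its factors. The upper bound in (b) thus follows from Theorem 1 and the next lemma, by summing $T^{3-k}$ over dyadic $T\le C\tau$.

**Lemma 11** (Hyperbolic factorization)**.** *On a rank-one space, $\Gamma(T,0)\le CT^{3/2}$ for $T\ge1$.*

*Proof.* We use the standard solvable model (Anker et al., 1996). After rescaling, $M=\mathcal N\times(0,\infty)$. The group $\mathcal N=\mathfrak v\oplus\mathfrak z$ has product

$$(V,Z)(V',Z')=(V+V',\,Z+Z'+\tfrac12[V,V']),$$

with $\mathfrak v=0$ for real hyperbolic space. Left translations by $\mathcal N$ and dilations $(V,Z,a)\mapsto(r^{1/2}V,rZ,ra)$ are isometries. For $z=(n,a)$, $x=(n',a')$, and $(V,Z)=n^{-1}n'$,

$$\cosh^2\frac{\rho(z,x)}2=\frac Q{4aa'},\qquad Q=\big(a+a'+|V|^2/4\big)^2+|Z|^2.$$

Put $q=\log Q$ and $h=q-\log(4aa')=2\log\cosh(\rho/2)$. Let $\partial_e$ denote differentiation in $z$ along $e$. Then

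$$K=-g(h)\,\partial_eh,\qquad g(h)=\rho\coth(\rho/2). \tag{9}$$

By homogeneity, it suffices to treat the ball of radius $T$ about $(0,0,1)$. There $|\log a|,|\log a'|\le T$ and $0\le h\le2T$, so $|q|\le J:=\lceil6T\rceil$.

*One scale.* Let $\phi$ be smooth, zero on $[1,\infty)$, and constant on $(-\infty,-1]$. We claim that, for every integer $j$, the kernels $\phi(q-j)$ and $\partial_e[\phi(q-j)]$ factor with sample vectors of norm $O(1)$. Their decoder vectors have norms at most

$$C\|\phi\|_{C^{d+1}}\qquad\text{and}\qquad C\|\phi\|_{C^{d+1}}\,(ae^{-j/2})^{1/2}\,\mathbf 1\{ae^{-j/2}\le2\}, \tag{10}$$

respectively.

Dilation by $e^{-j/2}$ reduces the claim to $j=0$. Both kernels then vanish unless $a,a'\le2$ and $n^{-1}n'$ lies in a fixed compact set. Choose a maximal family of disjoint left translates $wE_0$ of a compact symmetric neighborhood $E_0$ of the identity. The sets $wE_0^2$ cover $\mathcal N$. Comparing Haar measures shows that any left translate of a fixed compact set contains boundedly many of the points $w$.

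Measurably write $n'=wy$ with $y\in E_0^2$. Use the feature of Lemma 10 for $(y,a')\in E_0^2\times[0,2]$, placed in a copy of $\ell^2$ indexed by $w$. Use zero when $a'>2$. For fixed $z$, only boundedly many $w$ contribute. For each of them, $Q$ is a polynomial in $(y,a')$ with bounded coefficients. Also $\phi\circ\log$ extends smoothly through zero. Lemma 10 gives the first bound in (10).

A unit vector at $z$ is the initial velocity of a curve

$$s\mapsto\big(n\cdot(sa^{1/2}V_0,\,saZ_0),\ a(1+sa_0)\big)$$

with bounded $(V_0,Z_0,a_0)$. For $a\le2$, the polynomial $\partial_eQ$ therefore has coefficients $O(a^{1/2})$. This gives the second bound. It also shows that $\partial_e\log a$ is bounded.

*Summing scales.* Choose a smooth $\zeta$ supported in $(-1,1)$ with $\sum_j\zeta(s-j)=1$, and let $\phi(s)=\int_s^\infty\zeta$. Differentiation shows that, for $|q|\le J$,

$$q=c_J-\sum_{|j|\le J}\phi(q-j),\qquad c_J=O(J).$$

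The first bound in (10) gives $\gamma(h)\le CT$.

For $\partial_eq$, take the direct sum of the factorizations over $j$. The sample vector has norm $O(\sqrt T)$. The squared decoder norms in (10) form a geometric series with bounded sum. Hence $\gamma(\partial_eh)\le C\sqrt T$.

*The radial factor.* The function $g$ is smooth at zero, since $g$ and $h$ are smooth functions of $\rho^2$ and $dh/d(\rho^2)=1/4$ there. For $h>0$,

$$g(h)=\frac{h+2\log\big(1+\sqrt{1-e^{-h}}\big)}{\sqrt{1-e^{-h}}}.$$

Thus $g(h)-h-\log4$ extends to a Schwartz function on $\mathbb R$. Fourier inversion gives

$$g(h)=h+\log4+\int F(t)\,e^{itq}\,(4aa')^{-it}\,dt$$

with rapidly decreasing $F$.

The factor $(4aa')^{-it}$ has rank one and modulus one. Expanding $e^{itq}=\sum_{|j|\le J}e^{itq}\zeta(q-j)$ and using (10) gives $\gamma(e^{itq})\le CT(1+|t|)^{d+1}$, with complex factorizations. Taking their direct integral and its real part yields $\gamma(g(h))\le CT$. Equation (9) and submultiplicativity finish the proof. $\square$

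**Lower bound in Theorem 4(b).** Work in a totally geodesic hyperbolic plane through $o$. Its logarithm maps agree with those of $M$. Its scale affects only constants, so use the upper half-plane with $o=i$.

Let $S=\lfloor c\tau\rfloor$ for a small $c$. For an interval $I\subset[0,1)$, let $\nu_I$ be uniform on $\{y+i2^{-S}:y\in I\}$. If $I$ is dyadic of length $2^{m-S}$, with $1\le m\le S$, put

$$z_I=\operatorname{mid}(I)+i|I|.$$

This point is within $S+1$ of $o$. Write $I^+$ for the right half of $I$.

An isometry sends $z_I$ to $i$ and the support of $\nu_I$ to the points $w=y+i2^{-m}$ with $|y|\le1/2$. Their distances from $i$ lie between $m\log2$ and $m\log2+1/2$. The Cayley transform shows that the unit direction from $i$ to $w$ has horizontal component $2y/|w^2+1|$. This is odd in $y$ and at least $y$ for $y\ge0$. The mean horizontal component of $\log_{z_I}X$ is therefore zero under $\nu_I$ and at least $(m\log2)/4$ under $\nu_{I^+}$.

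Take $\nu_0=\nu_I$ and $\nu_1=(1-\theta)\nu_I+\theta\nu_{I^+}$. Then $p\asymp m^{-k}$, and (6) holds with $\theta=C\epsilon m^{k-1}\le1$. Since $\chi_A(\nu_1,\nu_0)=\theta^2\chi_A(\nu_{I^+},\nu_I)$, (7) gives

$$\sum_t\mathbb E\,\chi_{A_t}(\nu_{I^+},\nu_I)\ge c\,\epsilon^{-2}m^{2-k}\log(1/\delta). \tag{11}$$

We next bound the total contribution of one query $A$ over all depths. Let $\mathsf H$ be binary entropy. The function $-\mathsf H''(s)=1/(s(1-s))$ is convex, so Taylor's formula gives

$$\mathsf H(s)-\tfrac12\mathsf H(s+u)-\tfrac12\mathsf H(s-u)\ge\frac{u^2}{2s(1-s)}.$$

Apply this with $s=\nu_I(A)$ and $s+u=\nu_{I^+}(A)$. Multiply by $|I|$ and sum over the dyadic tree. The entropies telescope, leaving

$$\sum_I|I|\,\chi_A(\nu_{I^+},\nu_I)\le2\log2.$$

Summing (11) with the same weights yields

$$n_{\rm na}\ge c\,\epsilon^{-2}\log(1/\delta)\sum_{m=1}^Sm^{2-k}.$$

This is the stated refinement rate in all three regimes. The term $\lambda$ follows from part (a). $\square$

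## D Higher Rank

**Upper bound in Theorem 4(c).** The map $\log_z$ is $1$-Lipschitz. Round $x$ to an $\eta$-net of the ball, and use one basis vector for each net point. Volume comparison gives $\Gamma(T,\eta)^2\le e^{CT}(1+1/\eta)^d$. Theorem 1 involves only $T\le C\tau$ and $\eta\ge c\epsilon$, so the bound follows.

**Two classical facts.** An irreducible curved factor of rank at least two contains a rescaled totally geodesic copy of $\mathrm{SL}_3(\mathbb R)/\mathrm{SO}(3)$ or $\mathrm{Sp}_4(\mathbb R)/\mathrm U(2)$. Indeed, its isometry group contains a subgroup locally isomorphic to $\mathrm{SL}_3(\mathbb R)$ or $\mathrm{Sp}_4(\mathbb R)$ (Haagerup and de Laat, 2013, Section 4). Such a subgroup has a totally geodesic orbit equal to its own symmetric space (Mostow, 1955). We work inside this copy, moved to pass through $o$.

Let $\Theta_sf(u)$ be the average of $f$ over the circle $\{v\in S^2:\langle u,v\rangle=s\}$. For $|s|\le1/2$,

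$$\|\Theta_s-\Theta_0\|_{L^2(S^2)\to L^2(S^2)}\le C|s|^{1/2}. \tag{12}$$

This is the uniform Hölder bound for Legendre polynomials, which are the eigenvalues of $\Theta_s$ (Lafforgue, 2008; Haagerup and de Laat, 2013, Section 3).

**Lemma 12** (Sensitive directions)**.** *Each of the two spaces has continuous families $x_u(t)$ and $y_v(t)$ of geodesic rays from $o$, of one fixed speed, indexed by $u,v\in S^2$. For $\langle u,v\rangle=s\in[0,1)$, the derivative*

$$\Delta_T(s)=\partial_t\,\rho(x_u(t),y_v(T))^2\big|_{t=T}$$

*depends only on $s$ and $T$. For large $T$, $\Delta_T(\sin e^{-T/2})-\Delta_T(0)\ge T$.*

*Proof.* Write $s=\sin\vartheta$, and define $r_\omega\ge0$ by

$$\cosh r_\omega=\cosh t\cosh T-\sinh t\sinh T\cos\omega.$$

For $\mathrm{SL}_3$, use positive definite matrices of determinant one. The squared distance from $x$ to $y$ is the sum of the squared logarithms of the eigenvalues of $y^{-1}x$. Set

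$$x_u(t)=\exp\big(2t(uu^\top-I/3)\big),\qquad y_v(t)=x_v(-t).$$

The matrix $e^{2Tvv^\top}e^{2tuu^\top}$ fixes the normal to $u$ and $v$. On their span, it has determinant $e^{2(t+T)}$ and trace $e^{2t}+e^{2T}+(e^{2t}-1)(e^{2T}-1)s^2$. Its eigenvalues there are $e^{t+T\pm r_{2\vartheta}}$. Restoring the scalar factor $e^{-2(t+T)/3}$ gives

$$\rho(x_u(t),y_v(T))^2=2r_{2\vartheta}^2+\tfrac23(t+T)^2. \tag{13}$$

For $\mathrm{Sp}_4$, use the Siegel disc of complex symmetric $2\times2$ matrices of norm below one. The maps $W\mapsto UWU^\top$ with unitary $U$ are isometries. The diagonal matrices form a totally geodesic product of two discs, which we normalize to curvature $-1$. Set

$$W_u=\begin{pmatrix}u_1+iu_2&iu_3\\ iu_3&u_1-iu_2\end{pmatrix},\qquad x_u(t)=\tanh(t/2)\,W_u,\qquad y_v(t)=i\tanh(t/2)\,W_v.$$

Each $W_u$ is symmetric and lies in $\mathrm{SU}(2)$. Since $\operatorname{tr}(W_u^{-1}W_v)=2s$, the eigenvalues of $W_u^{-1}W_v$ are $e^{\pm i(\pi/2-\vartheta)}$.

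Takagi factorization gives an isometry that sends $W_u$ to $I$. The image of $W_v$ is symmetric and unitary with those eigenvalues, so a real orthogonal matrix diagonalizes it. In the two diagonal discs, the rays then make angles $\vartheta$ and $\pi-\vartheta$. Hence

$$\rho(x_u(t),y_v(T))^2=r_\vartheta^2+r_{\pi-\vartheta}^2. \tag{14}$$

At $t=T$, the definition of $r_\omega$ gives

$$\sinh(r_\omega/2)=\sinh T\,\sin(\omega/2),\qquad\partial_tr_\omega^2=2r_\omega\tanh(r_\omega/2)\coth T.$$

Take $\vartheta=e^{-T/2}$. The derivative is zero at $\omega=0$. It is $2T+O(1)$ at $\omega\in\{\vartheta,2\vartheta\}$ and $4T+O(1)$ at $\omega\in\{\pi-\vartheta,\pi\}$. Substitution in (13) and (14) proves the lemma. $\square$

**Lower bound in Theorem 4(c).** Let $T=c\tau$ and $s=\sin e^{-T/2}$. For $u\in S^2$, take $z=x_u(T)$. Let $\nu_0$ and $\nu_1$ be the laws of $y_v(T)$, with $v$ uniform on the circles $\langle u,v\rangle=0$ and $\langle u,v\rangle=s$.

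All these points lie within $O(T)$ of $o$, so $p\asymp T^{-k}$. Since $\Delta_T=-2\langle\log_zy_v(T),x_u'(T)\rangle$, Lemma 12 shows that the two mean scores differ by at least a constant times $T$. Thus (6) holds when $c$ is small.

For a query $A$, put $f(v)=\mathbf 1_A(y_v(T))$. Then $\nu_1(A)-\nu_0(A)=(\Theta_s-\Theta_0)f(u)$. Average the second inequality of (7) over uniform $u$, and apply (12):

$$H_\delta\le C\,n_{\rm na}\,e^{-T/4}.$$

Together with part (a), this completes the proof of Theorem 4. $\square$

## E Scope of the Bounds

The moment scale is normalized to one. Any other fixed scale is covered by rescaling the metric and the loss, with constants that may then depend on it. We do not track dependence on dimension or curvature. The upper bounds use public randomness and carry no guarantee on running time. The lower bounds cover all Borel one-bit queries and all decoders.
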